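\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\size}{size}
\def\real{\mathbb{R}}
\def\cF{\mathcal{F}}

\title{Performance of first-order methods in fixed dimension:
hardness and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drori and Teboulle expressed the worst case of a first-order method on smooth convex
functions over $\real^d$ as an optimization problem, the Performance Estimation Problem (PEP).
When the dimension is large compared with the number of steps, this problem is a semidefinite
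program. We show that in every fixed dimension, including $d=1$, it is intractable even in the
crudest approximate sense. We first consider methods with $N$ prescribed steps, and prove that
it is NP-hard to distinguish a worst-case error of at most $3LR^2/N^2$ from one of at least
$2^{\sqrt N}LR^2$. We then consider methods which repeat one linear iteration, with several
gradient evaluations, forever. No algorithm can distinguish those which converge on every
smooth convex function on $\real^d$ from those which diverge exponentially on one. For strongly
convex functions, the worst-case linear rate cannot be computed to within any factor. Finally,
we deduce that absolute stability is undecidable for discrete-time Lur'e systems with a
repeated slope-restricted nonlinearity.
\medskip

\noindent{\bf Keywords:} Performance Estimation, First-Order Algorithms, Rate of Convergence,
Smooth Convex Minimization, NP-Hardness, Undecidability, Absolute Stability.
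\end{abstract}

\section{Introduction}

The worst-case analysis of first-order methods is now largely carried out with the help of a
computer. One writes down the coefficients of a method, and a semidefinite program returns
either a proof of a convergence bound or a function which violates it. This practice has
produced tight rates for classical schemes, new methods with the best possible guarantees, and
counterexamples to long-held beliefs. It is therefore natural to ask how far the analysis of
an algorithm can be automated.

The starting point is the work of Drori and Teboulle \cite{DT}. They fix the dimension $d$, the
number of steps $N$, a Lipschitz constant $L$ for the gradient, a radius $R$, and step sizes
$h=(h^{(i)}_k)$. The largest error that the resulting method can make is the value of the
\emph{Performance Estimation Problem} (PEP)
\begin{align*}
\begin{aligned}
\sup\quad & f(x_N)-f(x_\ast)\\
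\text{s.t.}\quad & f:\real^d\to\real \text{ is convex with an $L$-Lipschitz gradient},\\
& x_{i+1}=x_i-\tfrac1L\textstyle\sum_{k=0}^{i}h^{(i+1)}_k f'(x_k),\quad i=0,\dots,N-1,\\
& x_\ast \text{ minimizes } f,\quad \|x_0-x_\ast\|\le R.
\end{aligned}
\tag{P}\label{P}
\end{align*}
They bound this value by a chain of relaxations, in the course of which $d$ disappears. Taylor,
Hendrickx and Glineur \cite{THG} later proved that a suitable relaxation is exact when
$d\ge N+2$, and that smaller dimensions correspond to a rank constraint. In high dimension,
the best method in this class is known \cite{KF,Drori} and is unique \cite{GJP}. For methods
which repeat the same iteration there are semidefinite searches for proofs of convergence
\cite{LRP,TVL} and for cycles \cite{GDT}. Exactness results such as \cite{KS,PS} again
leave the dimension free.

Much less is known about problem \eqref{P} as it was posed, with $d$ given. This is the
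relevant problem once the number of steps exceeds the dimension, and hence for every
asymptotic question on a fixed space. The case $d=1$ also describes separable functions in any
number of variables, for which unexpected acceleration is possible \cite{AP}. The behavior of
the heavy ball method for $d=1$ was singled out as an open problem in \cite{GTD}. To our
knowledge, the computational complexity of \eqref{P} in fixed dimension has not been determined.
The hardness of general rank-constrained programs does not settle it, since the constraints of
\eqref{P} are dictated by convexity, and only the step sizes can be chosen.

We show that the problem is hard in \emph{every} fixed dimension. The approach, described in
Section~\ref{S:approach}, treats the gradient oracle as a gate in a circuit. The objective is
chosen by an adversary, so the gate cannot be trusted. In Section~\ref{S:np} we construct a
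linear test which forces the adversary to supply a prescribed gate or else to let the method
make progress. It follows that distinguishing methods of the optimal order $LR^2/N^2$ from
methods with a huge error is NP-hard (Theorem~\ref{T:np}). Section~\ref{S:und} contains our
main result (Theorem~\ref{T:und}): for stationary methods, no algorithm at all can distinguish
convergence on every function from exponential divergence on some function. In
Section~\ref{S:cons} we deduce that worst-case rates are uncomputable, that neither
dimension-free proofs nor cycles give a complete test, and that a classical problem of absolute
stability is undecidable. The encoding of Turing machines is recalled in an appendix.

The closest earlier results concern dynamical systems with a \emph{known} nonlinearity.
Piecewise affine maps and recurrent networks can simulate Turing machines \cite{Moore,SS}.
Blondel and coauthors \cite{BBKPT,BBKT} combined such simulations with a theorem of Hooper
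\cite{Hooper} to show that stability of these systems is undecidable, and we borrow this use of
Hooper's theorem. The difficulty here is that convergence must be proved for a whole class of
nonlinearities, most of which do not simulate anything. For switched linear systems, which also
involve an adversary, boundedness is undecidable \cite{BT}, but the growth rate can be
approximated to any accuracy. In our setting approximation is impossible as well.

\paragraph{Notation.} We write $f'$ for the gradient, $\|\cdot\|$ for the Euclidean norm, and
$e_1,\dots,e_d$ for the canonical basis of $\real^d$. The norm of a finite list of vectors is
the largest norm of its entries. A map is nonexpansive if it is $1$-Lipschitz. The dimension
$d$ is fixed throughout, and constants that depend only on $d$ are built into our reductions.

\section{The Setting and the Main Approach}\label{S:approach}

\subsection{The Problem and Standing Assumptions}

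For $0\le\mu<L$, let $\cF_{\mu,L}(\real^d)$ be the class of differentiable functions $f$ such
that both $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. An objective is
always assumed to have a minimizer $x_\ast$, and $f^\ast=f(x_\ast)$. The methods in \eqref{P}
form the class called FO in \cite{DT}. Equivalently, each $x_i-x_0$ is a prescribed linear
combination of $f'(x_0)/L,\dots,f'(x_{i-1})/L$. By scaling, the value of \eqref{P} is
$LR^2E_d(h)$, where $E_d(h)$ does not depend on $L$ or $R$.

We use the standard inequality for $f\in\cF_{0,L}(\real^d)$,
\begin{equation}\label{E:coco}
\tfrac1{2L}\|f'(x)-f'(y)\|^2\le f(x)-f(y)-\langle f'(y),x-y\rangle .
\end{equation}
It gives $\|f'(x)\|^2\le 2L(f(x)-f^\ast)$. Together with the quadratic upper bound on $f$, this
implies
\begin{equation}\label{E:pert}
f(x+v)-f^\ast\le\Big(\sqrt{f(x)-f^\ast}+\sqrt{L/2}\,\|v\|\Big)^2 .
\end{equation}

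\subsection{Basic Idea: Methods as Circuits}

A \emph{circuit} with \emph{gates} $T_1,\dots,T_m$ receives finitely many vectors and computes
a finite sequence of further vectors. Each is either a rational linear combination of earlier
vectors, or has the form $T_j(v)$ for an earlier vector $v$. A gate may be used many times. The
gates are \emph{admissible} if each $T_j:\real^d\to\real^d$ is nonexpansive and $T_j(0)=0$.
Three elementary facts will be used without further comment.
\begin{itemize}
\item The outputs vanish when the inputs vanish. They are Lipschitz in the inputs, with a
computable constant which is the same for all admissible gates.
\item If $T$ is admissible and $\lambda>0$, so is $\lambda^{-1}T(\lambda\,\cdot)$. A homogeneous
estimate for all admissible gates may therefore be proved with one input normalized.
\item Admissible gates form a compact set under locally uniform convergence, and the outputs
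are jointly continuous in the gates and the inputs.
\end{itemize}

A first-order method can run any circuit. It chooses \emph{base points} $p_1,\dots,p_m$ and
evaluates the gates by
\begin{equation}\label{E:gate}
T_j(v)=\frac{2\big(f'(p_j+v)-f'(p_j)\big)-(L+\mu)v}{L-\mu}.
\end{equation}

\begin{lemma}\label{L:sound}
For every $f\in\cF_{\mu,L}(\real^d)$ and all base points, the gates \eqref{E:gate} are
admissible.
\end{lemma}
\begin{proof}
The function $\tilde f=(f-\frac\mu2\|\cdot\|^2)/(L-\mu)$ belongs to $\cF_{0,1}(\real^d)$.
Adding \eqref{E:coco} for $(x,y)$ and $(y,x)$ shows that $U(x)=2\tilde f'(x)-x$ is
nonexpansive. Finally, $T_j(v)=U(p_j+v)-U(p_j)$.
\end{proof}

Conversely, gates which are gradients can be prescribed independently near well separated base
points. The extension step below is the interpolation argument of \cite{THG}; see also
\cite{AM}.

\begin{lemma}\label{L:glue}
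Consider a family of closed balls with centers $p_a$ and radii $\rho_a$, such that any two are
at distance at least six times the larger radius. Let $T_a=\psi_a'$ be admissible, with
$\psi_a(0)=0$. Then there is $f\in\cF_{\mu,L}(\real^d)$ whose values and gradients on the
$a$-th ball are those of
\[
\tfrac{L+\mu}4\|x\|^2+\tfrac{L-\mu}2\,\psi_a(x-p_a).
\]
In particular, \eqref{E:gate} at the base point $p_a$ returns $T_a(v)$ whenever
$\|v\|\le\rho_a$.
\end{lemma}
\begin{proof}
On the $a$-th ball put $\psi(x)=\psi_a(x-p_a)$ and $T(x)=T_a(x-p_a)$, and consider the data
$\tilde f_x=\frac14\|x\|^2+\frac12\psi(x)$, $g_x=\frac12(x+T(x))$. For these data,
\eqref{E:coco} with $L=1$ is equivalent to
\[
\psi(y)-\psi(x)+\tfrac12\langle T(x)+T(y),x-y\rangle
\le\tfrac14\|x-y\|^2-\tfrac14\|T(x)-T(y)\|^2 .
\]
This holds within one ball, where the data come from a function in $\cF_{0,1}(\real^d)$. For
points in two different balls, let $\rho$ be the larger radius and $t=\|x-y\|\ge6\rho$. The
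left side is at most $\rho^2+\rho t$ and the right side is at least $t^2/4-\rho^2$, so the
inequality holds again.

Define $\varphi(y)=\sup_x\{\tilde f_x-\frac12\|g_x\|^2+\langle g_x,y-x+g_x\rangle\}$, with $x$
ranging over all the balls. The inequalities just verified say that at $y=x-g_x$ the supremum
is attained by the term indexed by $x$. Hence $g_x\in\partial\varphi(x-g_x)$. The Moreau
envelope $\tilde f(x)=\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$, which belongs to
$\cF_{0,1}(\real^d)$, therefore has value $\tilde f_x$ and gradient $g_x$ at $x$. Take
$f=\frac\mu2\|\cdot\|^2+(L-\mu)\tilde f$.
\end{proof}

We will always include in the family the unit ball at the origin, with $T_a$ the identity.
Then $f=\frac L2\|\cdot\|^2$ on this ball, and by convexity
\begin{equation}\label{E:origin}
x_\ast=0,\qquad f'(e_1)=Le_1,\qquad f(te_1)-f^\ast\ge Lt/2\quad(t\ge1).
\end{equation}

The plan thus has two parts. To prove that a method is good, we bound its circuit for all
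admissible gates. To prove that it is bad, we exhibit one choice of gradient gates.

\section{A Hardness Result for the Class FO}\label{S:np}

\subsection{A Test of the Oracle}

The test uses $2d$ gates, named $A$, $Q_1,\dots,Q_d$ and $S_2,\dots,S_d$. The symbol $S_1$
stands for the identity. The behavior we wish to enforce is that of the \emph{reference gates}
\[
A^\circ(v)=(|v_1|,v_2,\dots,v_d),\qquad Q_i^\circ(v)=2v_ie_i-v,
\]
and $S_j^\circ$, which exchanges coordinates $1$ and $j$. They are admissible, positively
homogeneous gradients, and each maps the set $\{\pm e_1,\dots,\pm e_d\}$ into itself.

Given an input $r$, put $r_j=S_j(r)$ for $j=1,\dots,d$. For each of the $2d$ gates $G$, each
sign $\sigma$ and each $j$, write $G^\circ(\sigma e_j)=\sigma'e_l$, and form the
\[
\text{\emph{residual}}\quad \sigma'G(\sigma r_j)-r_l
\qquad\text{and the \emph{probe}}\quad
S_l\Big(\frac{\sigma'G(\sigma r_j)+r_l}2\Big).
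\]
There are $4d^2$ residuals. For $r\ne0$, let $\eta$ be their largest norm divided by $\|r\|$.
The \emph{basic probes} of $r$ are the $4d^2$ probes together with $r$ itself. For admissible
gates, the parallelogram law gives
\begin{equation}\label{E:probe}
\|\text{probe}\|^2\le\|r\|^2-\tfrac14\|\text{residual}\|^2 .
\end{equation}
If $\eta=0$, then all basic probes equal $r$, since $S_l(r_l)=r$ is among the tested relations
for $l\ge2$. This is the case for the reference gates when $r$ is a positive multiple of $e_1$.

For a rational $K>0$, define the circuits
\[
B(v)=A\Big(\frac{v+Q_1(v)}2\Big),\qquad \abs_j^K(v)=K\,B\big(S_j(v/K)\big).
\]
For admissible gates they are nonexpansive and vanish at zero. For the reference gates,
$\abs_j^K(v)=|v_j|e_1$. The next lemma shows that all gates with small residuals behave in
nearly the same way. This is where the dimension enters: the tested directions span the whole
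space.

\begin{lemma}\label{L:rigid}
There is a constant $c_d$ with the following property. For all admissible gates on $\real^d$
and every unit vector $r$, there is an orthonormal basis $u_1=r,u_2,\dots,u_d$ such that
$\|r_j-u_j\|\le c_d\eta$ and
\[
\big\|\abs_j^K(v)-|\langle u_j,v\rangle|\,r\big\|\le c_dK\eta
\qquad\text{whenever }\|v\|\le\frac K{2d}.
\]
\end{lemma}
\begin{proof}
It suffices to treat $K=1$. We may also assume that $\eta$ is below a threshold depending on
$d$, since above it the claims hold for any such basis and a large $c_d$. Implied constants in
this proof depend only on $d$.

We have $\|r_j\|\le1$, and $S_j(r_j)=r+O(\eta)$ gives $\|r_j\|\ge1-O(\eta)$. For $i\ne j$,
\[
\|r_i+\sigma r_j\|-O(\eta)\le\|Q_i(r_i)-Q_i(\sigma r_j)\|\le\|r_i-\sigma r_j\|.
\]
Using both signs, we obtain $\langle r_i,r_j\rangle=O(\eta)$. The Gram--Schmidt process gives
an orthonormal basis with $u_1=r$ and $u_j=r_j+O(\eta)$. Take it as the coordinate basis. Then
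$G(a)=G^\circ(a)+O(\eta)$ for every tested gate $G$ and every $a\in\{\pm u_1,\dots,\pm u_d\}$.

Let $G$ be one of the gates $Q_i,S_j$, so that $G^\circ$ is an orthogonal matrix. Let
$\|v\|\le1/(2d)$ and $w=G(v)-G^\circ v$. Nonexpansiveness gives
$\|w+G^\circ(v-a)\|\le\|v-a\|+O(\eta)$, and hence
$\langle w,G^\circ(v-a)\rangle\le O(\eta)$. Choose $a$ with
$\langle w,G^\circ a\rangle\le-\|w\|/\sqrt d$. Then
$\|w\|\big(\frac1{\sqrt d}-\frac1{2d}\big)\le O(\eta)$, so $G(v)=G^\circ v+O(\eta)$.

Now let $w=A(tu_1)$ with $|t|\le1$, so that $\|w\|\le|t|$. Comparison with whichever of
$\pm u_1$ is nearer to $tu_1$ gives $\|w-u_1\|\le1-|t|+O(\eta)$. Thus both $w_1$ and $\|w\|$
equal $|t|+O(\eta)$. For $j\ge2$, comparison with $\pm u_j$ gives
$\|w\mp u_j\|^2\le1+t^2+O(\eta)$, whence $2|w_j|\le t^2-\|w\|^2+O(\eta)=O(\eta)$. Therefore
$A(tu_1)=|t|u_1+O(\eta)$. Since the gates are nonexpansive, the estimates for $S_j$, $Q_1$ and
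$A$ can be composed, and the claim follows.
\end{proof}

\subsection{Inapproximability of the PEP}

\begin{theorem}\label{T:np}
For every fixed $d\ge1$, it is NP-hard to distinguish rational step sizes $h$ of an $N$-step
method with $E_d(h)\ge2^{\sqrt N}$ from those with $E_d(h)\le3/N^2$.
\end{theorem}
\begin{proof}
Consider an instance of 3SAT with $n$ variables. Add gates $V_1,\dots,V_n$ to the test gates,
so that there are $m=2d+n$ gates, and put $v_i=V_i(r)$ and $K=10d$. For each clause, let $c$ be
$r$ plus the three vectors $\pm v_i$ of its literals, with a minus sign for a negated variable.
Let $\Phi(r)$ be the average of the following $M$ vectors: the basic probes of $r$, the vectors
$\abs_1^K(v_i)$, and the vectors $\abs_1^K(c+r)-\abs_1^K(c)$ for all clauses. Each has norm at
most $\|r\|$.

Suppose that the instance is satisfiable. Use the reference gates, and let $V_i$ be plus or
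minus the identity according to a satisfying assignment. For $r=e_1$, every $c$ lies in
$\{0,2e_1,4e_1\}$. All $M$ vectors equal $e_1$, so $\Phi(e_1)=e_1$. Every argument of a gate has
norm at most one.

Suppose that the instance is unsatisfiable, the gates are admissible and $\|r\|=1$. If all $M$
vectors are within $\theta\le1$ of $r$, then $\eta^2\le8\theta$ by \eqref{E:probe}.
Lemma~\ref{L:rigid} gives $|\langle r,v_i\rangle|=1+O(\sqrt\theta)$. The signs of these inner
products falsify some clause. For that clause $\langle r,c\rangle=-2+O(\sqrt\theta)$, so its
vector is $-r+O(\sqrt\theta)$. This is impossible when $\theta$ is a sufficiently small
constant $\theta_d$. Thus two of the $M$ vectors, one of them $r$, are more than $\theta_d$
apart. The identity
$\|\frac1M\sum b_i\|^2=\frac1M\sum\|b_i\|^2-\frac1{M^2}\sum_{i<j}\|b_i-b_j\|^2$ now gives
\begin{equation}\label{E:contract}
\|\Phi(r)\|^2\le(1-\theta_d^2/M^2)\|r\|^2\qquad\text{for all }r.
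\end{equation}

For an integer $a$ chosen below, let $N=a^2$ and consider the following method, in which
$\mu=0$.
\medskip

\noindent\fbox{\parbox{0.96\textwidth}{{\bf Algorithm SAT}
\begin{enumerate}
\item Compute $g=f'(x_0)/L$ and the base points $p_j=x_0-g+8jg$, $j=1,\dots,m$.
\item Starting from $g$, apply $\Phi$ a total of $\lceil5aM^2/\theta_d^2\rceil$ times, with the
gates \eqref{E:gate}. Call the result $w$.
\item With the rest of the $N$ gradient evaluations, run the fast gradient method from $x_0$
with parameters $t_i=(i+1)/2$. Call the result $z$.
\item Return $x_N=z+4^aw$.
\end{enumerate}}}
\medskip

The first two steps use at most $CM^3a$ gradients, where the integer $C\ge1$ depends only on
$d$. Choose $a=20CM^3$, so that at least $0.95N$ gradients remain. The method belongs to FO, and
its step sizes are rational and computable in polynomial time.

After $k$ steps, the fast gradient method \cite{Nesterov} with these parameters has error at
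most $2LR^2/(k+1)^2$; see \cite{CD}. In the unsatisfiable case, Lemma~\ref{L:sound} and
\eqref{E:contract} give $\|w\|\le8^{-a}\|g\|\le8^{-a}R$. Since $a\ge20$, \eqref{E:pert} yields
\[
f(x_N)-f^\ast\le LR^2\Big(\frac{\sqrt2}{0.95N}+2^{-a}\Big)^2\le\frac{3LR^2}{N^2}.
\]
In the satisfiable case, apply Lemma~\ref{L:glue} to the unit balls centered at the origin and
at the points $8je_1$, and take $x_0=e_1$. Then $R=1$ and $g=w=e_1$. The fast gradient method
reaches the origin in its first step and stays there, so $x_N=4^ae_1$. By \eqref{E:origin}, the
error is at least $4^aL/2\ge2^{\sqrt N}L$.
\end{proof}

Thus, unless P${}={}$NP, no polynomial-time relaxation of \eqref{P} is accurate to within a
factor $2^{\sqrt N}$ in any fixed dimension.

\section{A Class of Stationary Methods: Undecidability}\label{S:und}

We now let the number of steps tend to infinity. To have a finite description, we consider
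methods which repeat the same iteration.

\subsection{Stationary Methods: Definition and Examples}

The following scheme stores $n$ points and evaluates $p$ gradients per iteration. Its
coefficients are rational, and $\sum_la_{jl}=\sum_lc_{il}=1$ for all $j$ and $i$.
\medskip

\noindent\fbox{\parbox{0.96\textwidth}{{\bf Algorithm SM}
\begin{enumerate}
\setcounter{enumi}{-1}
\item Input: $f\in\cF_{\mu,L}(\real^d)$ and $z_1^0,\dots,z_n^0\in\real^d$.
\item For $k=0,1,\dots$ compute
\begin{align*}
y_i&=\textstyle\sum_lc_{il}z_l^k-\frac1L\sum_{l<i}h_{il}f'(y_l), && i=1,\dots,p,\\
z_j^{k+1}&=\textstyle\sum_la_{jl}z_l^k-\frac1L\sum_ib_{ji}f'(y_i), && j=1,\dots,n.
\end{align*}
\end{enumerate}}}
\medskip

The \emph{standard start} is $z_1^0=\dots=z_n^0=x_0$. With this start, the successive query
points are generated by a method in FO.

\begin{example}
The gradient method has $n=p=1$. The heavy ball method and the fast gradient method with
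constant momentum have $n=2$ and $p=1$. The extragradient method, periodic step-size schedules
and restarted methods use $p>1$.
\end{example}

\subsection{A Circuit Which Simulates a Machine}

A configuration of a Turing machine consists of a state and an arbitrary two-sided infinite
tape with a marked cell. The machine is \emph{mortal} if it halts from every configuration, and
\emph{immortal} otherwise. Hooper \cite{Hooper} proved that no algorithm decides whether a given
machine is mortal.

By a \emph{formula} we mean an expression in two real variables $t_1,t_2$, built from the
constant $1$, rational linear combinations and absolute values. The following encoding is
standard \cite{Moore,BBKPT}, and a proof is given in the appendix.

\begin{lemma}\label{L:tm}
From a Turing machine one can compute formulas $F=(F_1,F_2)$ and $D\ge0$ such that the set
$X=\{t:D(t)=0\}$ and its image $F(X)$ lie in $[0,1]^2$, and the machine is immortal if and only
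if some orbit of $F$ stays in $X$ forever.
\end{lemma}

A formula $D$ gives a circuit $D[r,s]$ with inputs $r$ and $s=(s_1,s_2)$: replace $1$ by $r$,
$t_i$ by $s_i$, and the absolute value by $\abs_1^K$. Put $\Lambda=16d+17$. Suppose that
$\|s\|\le\|r\|=1$. All arguments of $\abs_1^K$ in $D[r,s]$ and $F_i[r,s]$, and the outputs of
these circuits, are then bounded by a computable constant $C_0$ which does not depend on $K$ or
on the admissible gates. From now on fix $K=2d\Lambda(C_0+1)$ for these circuits. With
$t_i=\langle r,s_i\rangle$, Lemma~\ref{L:rigid} and induction on the formula show that
$\langle r,F_i[r,s]\rangle$ and $\langle r,D[r,s]\rangle$ differ from $F_i(t)$ and $D(t)$ by at
most a computable multiple of $\eta$. After dividing $D$ by a large constant, we may assume that
\begin{equation}\label{E:D}
\|D[r,s]\|\le\tfrac12,\qquad \langle r,D[r,s]\rangle\ge D(t)-\eta .
\end{equation}

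We want a circuit which multiplies $r$ by $\Lambda$ for as long as the machine runs. The test of
Section~\ref{S:np} is not enough for this. A very small error in a gate can change a distant
part of the tape and prevent halting, at almost no cost in $\|r\|$. We therefore record all
residuals and amplify the record until it suppresses $r$ permanently.

The record is a list $P=(\pi,\chi)$, where $\pi$ and $\chi$ each consist of $J=4d^2+1$ vectors.
For a rational $\kappa>0$, define
\[
\size^\kappa(P)=\sum_{v\in P}\sum_{j=1}^d\abs_j^\kappa(v),\qquad
\clip^\kappa(v;y)=\frac{\abs_1^\kappa(v+y)-\abs_1^\kappa(v-y)}2 .
\]
For admissible gates, $\|\size^\kappa(P)\|\le2Jd\|P\|$ and $\|\clip^\kappa(v;y)\|\le\|y\|$. If
$\|r\|=1$ and $\|P\|\le\kappa/(2d)$, Lemma~\ref{L:rigid} gives
\begin{equation}\label{E:size}
\|\size^\kappa(P)-\lambda r\|\le2Jd\,c_d\kappa\eta\qquad\text{for some }\lambda\ge\|P\|.
\end{equation}
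We begin with the circuit that suppresses $r$.

\begin{lemma}\label{L:kill}
For every rational $\varepsilon\in(0,1)$ there is a circuit $\Gamma(r,P)$ such that, for all
admissible gates:
\begin{enumerate}
\item[(a)] $\|\Gamma(r,P)\|\le\|r\|$;
\item[(b)] $\Gamma(r,0)=r$ if the residuals of $r$ vanish;
\item[(c)] $\|\Gamma(r,P)\|\le\varepsilon\|P\|$ if $\|P\|\ge\varepsilon\|r\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa=2d(1+2Jd/\varepsilon)$ and $w=\size^\kappa(P)$. Let $\gamma(y,P)$ be the average of
the basic probes of $y$ and the vector $\abs_1^\kappa(y-w)-\abs_1^\kappa(-w)$. Then $\gamma$ has
properties (a) and (b).

Suppose that $\|y\|=1$, $\varepsilon\le\|P\|\le1/\varepsilon$ and $\|\gamma(y,P)\|=1$. All the
averaged vectors must equal $y$, so the residuals of $y$ vanish by \eqref{E:probe}. By
\eqref{E:size}, $w=\lambda y$ with $\lambda>0$. The last averaged vector is then
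$(|1-\lambda|-\lambda)y\ne y$, a contradiction. By compactness there is $\vartheta<1$ such that
\[
\|\gamma(y,P)\|\le\vartheta\|y\|\qquad\text{whenever }
\varepsilon\|P\|\le\|y\|\le\|P\|/\varepsilon .
\]
Choose $\ell$ with $\vartheta^\ell\le\varepsilon^2$, and let $\Gamma(r,P)$ be the result of
$\ell$ iterations of $y\leftarrow\gamma(y,P)$ from $y=r$. Under the hypothesis of (c), the norm
of $y$ starts at most $\|P\|/\varepsilon$, never increases, and shrinks by the factor
$\vartheta$ until it is at most $\varepsilon\|P\|$.
\end{proof}

The main circuit acts on states $\xi=(r,s,P)$. It has two parameters, $H\ge1$ and the number
$\varepsilon$ in $\Gamma$. Both depend only on $d$ and are chosen in the proof below.
\medskip

\noindent\fbox{\parbox{0.96\textwidth}{{\bf Circuit $\Psi$}
\begin{enumerate}
\item $v=\size^{2d}(HP)+D[r,s]$ and $a=\clip^{4d}(v;r)$.
\item Let $b$ be the list of the $4d^2$ residuals of $r$, followed by $a$.
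\item $\pi^+=\frac18\pi+b$ and $\chi^+=\frac18(\chi+\pi)$.
\item $r^+=\Lambda\,\Gamma(r,P)$ and $s_i^+=\clip^K(\Lambda F_i[r,s];r^+)$ for $i=1,2$.
\end{enumerate}}}
\medskip

A \emph{run} is a sequence of states $\xi_{k+1}=\Psi(\xi_k)$. The gates may change from one
time to the next, as long as they are admissible.

\begin{proposition}\label{P:circuit}
The parameters can be chosen so that the following holds.
\begin{enumerate}
\item[(i)] If the machine is mortal, there is $C$ such that every run satisfies
$\|\xi_k\|\le C3^{-k}\|\xi_0\|$.
\item[(ii)] If the orbit of $t$ stays in $X$, the run with the reference gates from $r=e_1$,
$s_i=t_ie_1$, $P=0$ has $r=\Lambda^ke_1$ at time $k$. All arguments of gates at that time have
norm at most $\Lambda^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (ii), induction shows that at time $k$ we have $r=\Lambda^ke_1$,
$s_i=\Lambda^k(F^k(t))_ie_1$ and $P=0$. Indeed, the residuals and $v$ vanish, $\Gamma(r,0)=r$,
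and the clipping has no effect because $F(X)\subset[0,1]^2$. The bound on the arguments follows
from the choice of the scales $K$ and $\kappa$.

We turn to (i). From time one onward, $\|s\|\le\|r\|$, and we consider only those times. For
$r\ne0$, write $q=\|P\|/\|r\|$ and $t_i=\langle r,s_i\rangle/\|r\|^2$. Put
$\bar q=1/(4JdH)$, and call a state \emph{active} if $\|P\|<\bar q\|r\|$. Only the last of the
four steps below uses mortality.

\emph{Step 1: an active state amplifies the record.} Normalize $\|r\|=1$. By \eqref{E:D} and
the choice of $\bar q$, we have $\|v\|\le1$. Lemma~\ref{L:rigid} then shows that $a$ is within
$4dc_d\eta$ of $\langle r,v\rangle r$. With \eqref{E:D} and \eqref{E:size}, this gives
\[
\|a\|\ge Hq+D(t)-c'\eta ,
\]
where the integer $c'$ depends on $d$ but not on $H$ or on the machine. Put $c=1/(c'+2)$. Since
$\|b\|=\max\{\eta,\|a\|\}$, it follows that $\|b\|\ge c(Hq+D(t)+\eta)$. Choose $H=3\Lambda/c$.
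Then
\begin{equation}\label{E:amp}
\|\pi^+\|\ge2\Lambda q+c\,(D(t)+\eta),\qquad
\|\chi^+\|\le\tfrac14q\le\tfrac12\|\pi^+\|.
\end{equation}
Since $\|r^+\|\le\Lambda$, if the next state is also active, then
\begin{equation}\label{E:q}
q^+\ge2q+\frac c\Lambda\,(D(t)+\eta).
\end{equation}

\emph{Step 2: an inactive state contracts.} Choose
$\varepsilon=\min\{\bar q,2^{-11}/\Lambda\}$. In an inactive state, Lemma~\ref{L:kill}(c) gives
\begin{equation}\label{E:kill}
\|r^+\|\le2^{-11}\|P\|.
\end{equation}
In every state $\|b\|\le2\|r\|$, and the linear map $P\mapsto\frac18(\pi,\chi+\pi)$ multiplies
the norm by a factor between $\frac1{16}$ and $\frac14$. Hence
\begin{equation}\label{E:P}
\tfrac1{16}\|P\|-2\|r\|\le\|P^+\|\le\tfrac14\|P\|+2\|r\|.
\end{equation}
It follows that $W=\|P\|+8\|r\|$ satisfies $W^+\le(\frac14+2^{-8})W\le W/3$ in every inactive
state.

\emph{Step 3: the active times form an interval.} Call a state \emph{dead} if
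$\|P\|\ge64\|r\|$. A dead state is inactive, and \eqref{E:P} gives $\|P^+\|\ge\|P\|/32$. By
\eqref{E:kill}, its successor is dead. Now consider an inactive state which follows an active
one. By \eqref{E:amp} it satisfies $\|\chi\|\le\|\pi\|/2$, so
$\|P^+\|\ge\|\chi^+\|\ge\|P\|/16$. By \eqref{E:kill}, its successor is dead too. Thus a run
which ceases to be active is never active again.

\emph{Step 4: this interval has bounded length.} Suppose, to the contrary, that for every
$\ell$ some run is active at $\ell$ consecutive times. Renumber these times from zero, and scale
each run so that $\|r\|=1$ at time zero. Since $q<\bar q$ throughout, \eqref{E:q} shows that at
each fixed time the numbers $q$, $\eta$ and $D(t)$ tend to zero as $\ell\to\infty$. Along a
subsequence, the initial states and the gates at each time converge, so the runs converge to a
run.

Consider a time at which the limit run has $r\ne0$, as it does at time zero. At that time it has
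$P=0$, $\eta=0$ and $t\in X$. Lemma~\ref{L:kill}(b) gives $r^+=\Lambda r\ne0$, and
Lemma~\ref{L:rigid} gives $t^+=F(t)$. By induction, an orbit of $F$ stays in $X$ forever. This
contradicts mortality.

In every run, therefore, all but a bounded number of steps divide $W$ by at least three. Each
remaining step, including the first, multiplies $\|\xi\|$ by at most a constant. Since
$\|\xi\|\le W\le9\|\xi\|$ from time one onward, (i) follows.
\end{proof}

\subsection{Convergence Cannot Be Distinguished from Divergence}

We can now prove the main result.

\begin{theorem}\label{T:und}
Fix $d\ge1$ and rationals $0\le\mu<L$. From any Turing machine one can compute a stationary
method with $8d^2+6$ stored points and the following properties.
\begin{enumerate}
\item[(i)] If the machine is mortal, there is a constant $C$ such that, for every
$f\in\cF_{\mu,L}(\real^d)$, all initial points within distance $R$ of a minimizer $x_\ast$, all
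$j$ and all $k\ge1$,
\[
f(z_j^k)-f^\ast\le\frac{CLR^2}k,\qquad\text{and if }\mu>0,\quad\|z_j^k-x_\ast\|\le C2^{-k}R .
\]
\item[(ii)] If the machine is immortal, there are $f\in\cF_{\mu,L}(\real^d)$ and a standard
start with $\|x_0-x_\ast\|=1$ such that, for all $k\ge1$,
\[
f(z_2^k)-f^\ast\ge2^kL,\qquad\|z_2^k-x_\ast\|\ge2^k .
\]
\end{enumerate}
Consequently, no algorithm distinguishes stationary methods which satisfy the conclusion of (i)
from those which satisfy the conclusion of (ii).
\end{theorem}
\begin{proof}
The method keeps a point $x$ and a state $\xi=(r,s,P)$. Its stored points are $z_1=x$,
$z_2=x+r$, and $x$ plus each of the other $2+2J$ entries of $\xi$. The standard start thus
corresponds to $\xi=0$. Add two gates $V_1,V_2$, so that there are $m=2d+2$ gates and
$\Lambda=8m+1$. Let $\ell=1$ if $\mu=0$, and otherwise choose $\ell$ with
$(1-\mu/L)^\ell\le1/3$.
\medskip

\noindent\fbox{\parbox{0.96\textwidth}{{\bf Algorithm TM} (one iteration)
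\begin{enumerate}
\item Compute $g=f'(x)/L$. Let $x^+$ be the result of $\ell$ gradient steps of size $1/L$ from
$x$.
\item Use the gates \eqref{E:gate} with base points $p_j=x^++8j(r+g)$, $j=1,\dots,m$.
\item $\xi^+=\Psi\big(r+g,\ (s_1+V_1(g),\,s_2+V_2(g)),\ P\big)$.
\end{enumerate}}}
\medskip

This is an instance of Algorithm SM, and its coefficients are computable from the machine.

Suppose that the machine is mortal. Write $x^k$ and $g^k$ for the values of $x$ and $g$ after
$k$ iterations. By Lemma~\ref{L:sound}, the gates in every iteration are admissible, and step 3
perturbs the input of $\Psi$ by at most $\|g^k\|$. Compare $n$ iterations of the method with the
run of $\Psi$ that starts from the same state and uses the same gate maps.
Proposition~\ref{P:circuit}(i) and the Lipschitz property of circuits show that, for a large
enough fixed $n$ and a constant $C'$,
\begin{equation}\label{E:iss}
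\|\xi_{k+n}\|\le2^{-n-1}\|\xi_k\|+C'\max_{k\le i<k+n}\|g^i\|.
\end{equation}
Also $\|\xi_0\|\le2R$ and $\|g^i\|\le R$, so the first $n$ states have norm $O(R)$. Here implied
constants depend on the method but not on $f$ or on the initial points.

The bound for the gradient method in \cite[Theorem~3.1]{DT} gives
$f(x^k)-f^\ast\le LR^2/(4k+2)$, and hence $\|g^k\|\le R/\sqrt{2k+1}$. By \eqref{E:iss},
$\|\xi_k\|=O(R/\sqrt k)$, and the first claim in (i) follows from \eqref{E:pert}. If $\mu>0$,
then $\|g^k\|\le\|x^k-x_\ast\|\le3^{-k}R$, and \eqref{E:iss} gives $\|\xi_k\|=O(2^{-k}R)$. This
proves the second claim.

Suppose that the machine is immortal, and let the orbit of $t$ stay in $X$. Use the reference
gates, and let $V_i$ be $t_i$ times the identity. For every $k\ge0$ and $j=1,\dots,m$, assign
the $j$-th gate to the ball with center $8j\Lambda^ke_1$ and radius $\Lambda^k$. Add the unit
ball at the origin. Balls of level $k$ are at least $6\Lambda^k$ apart, and at distance at least
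$7\Lambda^k$ from the origin. The ball at the origin and all balls of lower level lie within
$\Lambda^k$ of the origin, because $\Lambda=8m+1$. Hence Lemma~\ref{L:glue} provides a function
$f$.

Start from $x_0=e_1$. By \eqref{E:origin}, the first iteration has $g=e_1$ and $x^+=0$, and it
passes to $\Psi$ the initial state of Proposition~\ref{P:circuit}(ii). All later iterations
have $x=0$ and $g=0$. By induction, at time $k$ the base points are $8j\Lambda^ke_1$ and every
gate is evaluated inside its ball. Thus $z_2^k=\Lambda^ke_1$, and (ii) follows from
\eqref{E:origin}. The final assertion follows from Hooper's theorem.
\end{proof}

For $\mu=0$ this is a statement about \eqref{P} itself. In case (i), every query point of
Algorithm TM is within $O(\|\xi_k\|+\|g^k\|)$ of $x^k$, so the value of \eqref{P} is
$O(LR^2/N)$. In case (ii), the base points diverge, so this value grows exponentially along a
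subsequence.

\section{Consequences: Rates, Certificates and Absolute Stability}\label{S:cons}

In the three corollaries, $0<\mu<L$ are rational and $d\ge1$ is arbitrary. The \emph{rate} of a
stationary method on $\real^d$ is the infimum of all $\rho>0$ for which there is a constant $C$
with $\max_j\|z_j^k-x_\ast\|\le C\rho^k\max_j\|z_j^0-x_\ast\|$ for all $k$, all initial points
and all $f\in\cF_{\mu,L}(\real^d)$.

\begin{corollary}
For every $\epsilon\in(0,1)$, no algorithm distinguishes stationary methods whose rate on
$\real^d$ is at most $\epsilon$ from those whose rate is at least $1/\epsilon$.
\end{corollary}
\begin{proof}
Regard $\lceil\log_2(1/\epsilon)\rceil$ iterations of Algorithm TM as one iteration.
\end{proof}

The proofs of convergence found by the semidefinite programs of \cite{LRP,TVL} are valid in all
dimensions at once. Such proofs miss convergent methods in each fixed dimension.

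\begin{corollary}
There is a stationary method whose rate is at most $1/2$ on $\real^d$ and at least $2$ on
$\real^{d+1}$.
\end{corollary}
\begin{proof}
Build Algorithm TM for dimension $d+1$ from an immortal machine. Its rate on $\real^{d+1}$ is at
least $2$. Admissible gates on $\real^d$ extend to $\real^{d+1}$ by composition with the
orthogonal projection. For states in $\real^d$, the vectors $r_1,\dots,r_{d+1}$ are linearly
dependent, so Lemma~\ref{L:rigid} bounds $\eta$ below by a positive constant. Then \eqref{E:q}
bounds the length of the active interval. This replaces Step~4 in the proof of
Proposition~\ref{P:circuit}, and the conclusion of Theorem~\ref{T:und}(i) holds on $\real^d$.
\end{proof}

The usual way to disprove convergence is to find a \emph{cycle} \cite{GDT}, that is, a periodic
trajectory of the stored points other than the constant one at the minimizer. This approach is
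incomplete as well.

\begin{corollary}
There is a stationary method which diverges on some $f\in\cF_{\mu,L}(\real^d)$ and has no cycle
on any $f\in\cF_{\mu,L}(\real^d)$.
\end{corollary}
\begin{proof}
By \cite[Theorem~4]{THG}, finitely many points, values and gradients come from a function in
$\cF_{\mu,L}(\real^d)$ exactly when they satisfy an explicit finite system of quadratic
inequalities. The existence of a cycle of a given period is therefore decidable, by Tarski's
decision procedure for the real field \cite{Tarski}. By compactness, a mortal machine halts
within a bounded number of steps from every configuration, and a given bound can be checked.
The method built from a mortal machine has no cycle. If the method built from every immortal
machine had one, searching simultaneously for a cycle and for a bound would decide mortality.
\end{proof}

Finally, consider the discrete-time Lur'e system
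\begin{equation}\label{E:lure}
\zeta_{k+1}=\mathbf A\zeta_k+\mathbf B\,\phi(\mathbf C\zeta_k),
\end{equation}
where one function $\phi:\real\to\real$ is applied to every coordinate. The system is
\emph{absolutely stable} if the origin is globally asymptotically stable for every
nondecreasing $1$-Lipschitz $\phi$ with $\phi(0)=0$. Sufficient conditions are given by the
multipliers of Zames and Falb \cite{ZF} and their extensions to repeated nonlinearities
\cite{DRMJ}. The next theorem shows that no computable condition is both necessary and
sufficient.

\begin{theorem}
Absolute stability of \eqref{E:lure}, for rational matrices $\mathbf A,\mathbf B,\mathbf C$, is
undecidable. This remains true under the promise that the system either is exponentially stable,
uniformly in $\phi$, or has an exponentially growing trajectory for some $\phi$.
\end{theorem}
\begin{proof}
Take the circuit $\Psi$ for $d=1$, with gates $T_j(v)=2(\phi(8jr+v)-\phi(8jr))-v$. They are
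admissible for every allowed $\phi$. If the machine is mortal, all runs decay as in
Proposition~\ref{P:circuit}(i). If it is immortal, let $\phi=f'$, where $f$ is the function
constructed for Theorem~\ref{T:und}(ii) with $\mu=0$ and $L=1$. Then one run has $r=\Lambda^k$
at time $k$.

If $\Psi$ evaluates $\phi$ a total of $p$ times, write it as a composition of $p$ maps
$\zeta\mapsto\mathbf A_i\zeta+\mathbf B_i\phi(\mathbf C_i\zeta)$. The first $p-1$ maps append the
new value of $\phi$ to the state, and the last returns $\xi^+$. Define a system of the form
\eqref{E:lure} with $p$ blocks, in which block $i+1$ (modulo $p$) receives the image of block
$i$ under the $i$-th map. Every trajectory consists of $p$ interleaved runs of $\Psi$, each
preceded by at most $p-1$ steps which enlarge the norm by a bounded factor. Every run with these
gates occurs in this way. The result follows from Hooper's theorem.
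\end{proof}

The methods constructed here are designed for the reductions, and the results do not preclude an
exact low-dimensional analysis of a particular scheme such as the heavy ball method. Our proof
of undecidability also uses several gradient evaluations per iteration and a bound on the
dimension. It leaves open the case $p=1$ of Algorithm SM, and the question of convergence in all
dimensions at once.

\appendix
\section{Proof of Lemma~\ref{L:tm}}

Number the states and tape symbols by distinct integers in $\{0,\dots,n-1\}$. For such an
integer $u$, let $c_u(\alpha)=(2u+\alpha)/(2n)$. The intervals $c_u([0,1])$ are pairwise disjoint
subsets of $[0,1]$. Each $\alpha\in[0,1]$ therefore has a unique maximal \emph{word}
$u_1u_2\cdots$ of tape symbols, possibly empty or infinite, such that
$\alpha\in c_{u_1}\cdots c_{u_k}([0,1])$ for every prefix. Every infinite word occurs. For a
tape symbol $u$, the word of $c_u(\alpha)$ is $u$ followed by the word of $\alpha$.

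The point $(c_q(\alpha),\beta)$ represents the state $q$. The word of $\alpha$ is the tape to
the left of the head, read outward. The word of $\beta$ is the scanned symbol followed by the
tape to its right. Suppose that in state $q$, reading $w$, the machine writes $w'$ and enters
state $q'$. For each tape symbol $l$, consider the box $c_qc_l([0,1])\times c_w([0,1])$ and the
affine map
\[
\big(c_qc_l(\alpha),\,c_w(\beta)\big)\longmapsto
\begin{cases}
\big(c_{q'}c_{w'}c_l(\alpha),\ \beta\big) & \text{if the head moves right},\\
\big(c_{q'}(\alpha),\ c_lc_{w'}(\beta)\big) & \text{if the head moves left}.
\end{cases}
\]
No box is assigned to a pair $(q,w)$ on which the machine halts. We may assume that there is at
least one box. The boxes $X_i$ are closed and pairwise disjoint, and each affine map $G_i$ sends
its box into $[0,1]^2$. Let $X$ be the union of the boxes.

These maps act on the state and the two words exactly as the machine does. A configuration from
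which the machine never halts thus gives an infinite orbit in $X$. Conversely, along an infinite
orbit in $X$, both words are always nonempty and the machine never halts. Extending any finite
word of the initial point arbitrarily gives a configuration from which the machine never halts.

It remains to write formulas. Maxima and minima are formulas, since
$\max\{a,b\}=(a+b+|a-b|)/2$. Hence the $\ell_\infty$ distance $D_i$ to the box $X_i$ is a
formula. Put
\[
D=\min_iD_i,\qquad F_j=\max_i\big((G_i)_j-\kappa D_i\big),\quad j=1,2 .
\]
The boxes are at distance at least $(2n)^{-2}$ from one another, so one can compute a $\kappa$
for which $F=G_i$ on $X_i$ for every $i$. \qed

\end{document}
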